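\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Linear Programming Near the Counting Bound for Zero-Error Quantitative Group Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study nonadaptive quantitative group testing, in which at most $d$ of $N$ items carry positive real weights and each test reports the total weight of a pool. The standard decoder is a linear program that seeks a nonnegative solution of the test equations. Any decoder needs $\Omega(d\log N/\log d)$ tests, whereas the best known binary test matrices for the linear program use order $d\log(N/d)$. We remove almost all of this gap. For all large $d$ and all $N\ge d$, there is a binary matrix with $O\big(d\frac{\log N}{\log d}(\log\log d)^6\big)$ rows on which the linear program recovers every defective set and all of its weights. Geometrically, this determines the logarithm of the largest number of vertices of a $d$-neighborly $0/1$ polytope up to a power of $\log\log d$. The proof combines a multiscale transform, which makes every vector with few negative entries nearly sparse, with a transposed use of the Kautz--Singleton construction, which converts sparse integer measurements into pooled tests. For a uniformly random defective set and $N\ge(8d)^3$, a strongly explicit matrix attains the optimal order exactly.
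\end{abstract}

\section{Introduction}

Group testing goes back to Dorfman's 1943 proposal for pooling blood samples \cite{dorfman}. A population of $N$ items contains at most $d$ defectives, which are to be found by testing pools of items. In the \emph{Boolean} model, a test reveals whether its pool contains a defective. In the \emph{quantitative} model, also known as coin weighing \cite{er,lindstrom}, each defective has a positive weight and a test reveals the total weight in its pool. Throughout, testing is \emph{nonadaptive}, so the pools are fixed in advance.

In either model, one may ask for a \emph{combinatorial} guarantee, valid for every defective set, or a \emph{probabilistic} one, valid for most sets. For Boolean tests, the Kautz--Singleton (KS) construction \cite{ks} gives the former with $O(d^2\log_d^2N)$ tests, and Inan \emph{et al.}~\cite{inan} showed that it gives the latter with $O(d\log N)$ tests when $d=\Omega(\log^2N)$. Tran and Scarlett \cite{ts} recently proved that, under the simple COMP decoder, it matches the leading constant of the best known random design. This raises a broader question: once a simple decoder is fixed, can a structured design do \emph{better} than a random one? For probabilistic Boolean testing with $d=N^\theta$, $\theta\in(0,1)$, only a constant factor is at stake. For quantitative testing, the order of growth is at stake.

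Indeed, the optimal number of quantitative tests is $\Theta(d\log N/\log d)$ when computation is unrestricted \cite{gk,bm}. Purpose-built efficient algorithms reach this order using adaptivity \cite{bshouty,kim}, or for random defective sets with bounded integer weights \cite{hm}. The standard general-purpose decoder, however, is linear programming (LP). The matrices on which it never errs correspond to neighborly polytopes \cite{dt05}. With unrestricted entries, the cyclic polytope \cite{gale} needs only $2d+1$ rows, but its usual coordinates have order $d\log N$ bits. A test matrix has entries in $\{0,1\}$, and for such matrices the best bound that we know of is $O(d\log(N/d))$, attained by random matrices and expanders \cite{mpt,bgiks,wxt,kj}. This order is tight for Gaussian matrices \cite{dt09}. It is also necessary for \emph{any} matrix on which $\ell_1$ minimization recovers all signed $d$-sparse vectors \cite{ln,fpru}, so the usual methods of proof cannot improve it. For $d=N^\theta$, it exceeds the counting bound by a factor of order $\log N$.

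We show that the LP decoder does not have to pay this factor. Our main result (Theorem~\ref{thm:main}) gives binary matrices with
\begin{equation}
T=O\Big(\frac{d\log N}{\log d}\,(\log\log d)^6\Big)
\end{equation}
rows on which it has zero error. For $d=N^\theta$, this reduces $d\log N$ tests to $d(\log\log N)^6$. In the probabilistic setting, with $N\ge(8d)^3$, we remove the last factor using a strongly explicit matrix (Theorem~\ref{thm:warm}). Both results use the KS construction with its usual roles exchanged: polynomials label measurements instead of items.

\section{Problem Setup and KS Construction}

We write $\log$ for the base-$2$ logarithm, $\ln$ for the natural one, and $\|\cdot\|$ for the $\ell_1$ norm. All implied constants are absolute. A matrix is a \emph{contraction} if its columns have norm at most $1$. For a vector $y$, we write $y_U$ for its restriction to $U$, and $y_{\le s}$ and $y_{>s}$ for its restrictions to the indices at most $s$ and above $s$.

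The unknown is a vector $x\in\R^N$ with $x\ge0$, whose support $S$, the \emph{defective set}, has size at most $d$. A test matrix $A\in\{0,1\}^{T\times N}$ produces the outcomes
\begin{equation}
Y=Ax.
\end{equation}
The \emph{LP decoder} outputs any $z\ge0$ with $Az=Y$. We say that it succeeds if $x$ is the only such vector. In that case, nonnegative $\ell_1$ minimization and nonnegative least squares both return $x$. Like COMP, the decoder does not need to know $d$.

\begin{definition}
A real matrix is \emph{$d$-neighborly} if every nonzero vector in its kernel has more than $d$ negative entries.
\end{definition}

The LP decoder has zero error exactly when $A$ is $d$-neighborly. Indeed, if $z$ is a second solution, then $z-x$ is negative only on $S$. Conversely, the positive and negative parts of a kernel vector have the same outcomes. The columns of a $d$-neighborly matrix are the vertices of a \emph{$d$-neighborly polytope}, meaning that any $d$ or fewer of them form the vertex set of a face \cite{dt05}. For a set $S$ of coordinates, we write
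\begin{equation}
\cC(S):=\{v: v_i\ge0\text{ for all }i\notin S\}.
\end{equation}
As in \cite{inan,ts}, a matrix is \emph{strongly explicit} if each entry is computable from its indices in deterministic time ${\rm poly}(\log N,\log T)$.

\subsection{Kautz--Singleton Construction}

The KS matrix is the incidence matrix between the points of $\mathbb F_q^2$ and the graphs $\{(a,f(a)):a\in\mathbb F_q\}$ of low-degree polynomials $f$. Ordinarily, the points are tests and the polynomials are items. We use only the $q^3$ polynomials of degree at most two, with $q$ a power of two. The graphs of two distinct such polynomials share at most two points.

\subsection{Existing Bounds for LP Decoding}

\begin{theorem}\label{thm:known}
Let $d\ge2$ and $N\ge2d$.

\noindent\textup{(i)} \emph{\cite{mpt,bgiks,wxt}} There is a $d$-neighborly binary matrix with $T=O(d\log(N/d))$.

\noindent\textup{(ii)} \emph{(Counting bound)} If some decoder recovers all nonnegative vectors supported on $S$, for at least half of the $d$-sets $S$, then
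\begin{equation}\label{eq:count}
T\ge\frac{d\log N-1}{2\log(d+1)}.
\end{equation}
\end{theorem}

For part (ii), unit weights give at most $(d+1)^T$ outcome vectors, so $T\log(d+1)\ge d\log(N/d)-1$. Moreover, some $d$ columns are linearly independent, so $T\log(d+1)\ge d\log d$. Adding the two inequalities gives \eqref{eq:count}.

\section{Improved Bounds for LP Decoding}

\subsection{The Transposed KS Construction}

Our first lemma lets us design integer measurements instead of pools. If the columns are sparse, then entries of polynomial size cost only a constant factor in the number of tests.

\begin{lemma}[From integers to pools]\label{lem:ks}
Let $W$ be an integer matrix with $R\ge2$ rows, entries of magnitude at most $L\ge1$, and at most $R^{1/18}$ nonzero entries per column. Then there is a binary matrix $A$ with $\ker A\subseteq\ker W$ and at most
\begin{equation}
14R\Big(1+\frac{18\log L}{\log R}\Big)
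\end{equation}
rows. If $W$ has at most one nonzero entry per column, then each entry of $A$ is computable in time ${\rm poly}(\log R,\log L)$ from the position and value of that nonzero entry.
\end{lemma}

\begin{proof}[Proof sketch]
Label the rows of $W$ by polynomials, and create a test for each point of $\mathbb F_q^2$. An item with entry $w$ in row $f$ joins $w$ tests on the graph of $f$. Summing the tests along this graph counts the item $w$ times, while the same points contribute only a bounded amount along any other graph. Three correction tests per row cancel these unwanted contributions exactly. See Appendix~\ref{app:ks}.
\end{proof}

Packing logarithmically many bits into each test is the idea behind Lindstr\"om's weighing matrices \cite{lindstrom}. Those yield a triangular system, whereas Lemma~\ref{lem:ks} places each row of $W$ itself in the row space. It therefore preserves neighborliness.

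\subsection{Warm-up: Random Defective Sets}

A single negative entry can be detected with three measurements, since points on a parabola are in convex position.

\begin{lemma}\label{lem:parabola}
For $v=(v_0,\ldots,v_{n-1})$, let $Pv=\sum_i v_i(1,i,i^2)$. Then $P/n^2$ is a contraction, and $\|v\|\le3n^2\|Pv\|$ whenever $v$ has at most one negative entry.
\end{lemma}

\begin{proof}
We have $1+i+i^2\le n^2$. If $v\in\cC(\{j\})$, then $\sum_{i\ne j}v_i\le\sum_i(i-j)^2v_i\le n^2\|Pv\|$. Finally, $|v_j|\le\|Pv\|+\sum_{i\ne j}v_i$.
\end{proof}

\begin{theorem}\label{thm:warm}
For $d\ge2$ and $N\ge(8d)^3$, there is a strongly explicit binary matrix with $T=O(d\log N/\log d)$ such that, with probability at least $1-1/d$ over a uniformly random $d$-set $S$, the LP decoder recovers every nonnegative vector supported on $S$.
\end{theorem}

\begin{proof}[Proof sketch]
Place each item in three of $O(d)$ buckets, and take the three measurements of Lemma~\ref{lem:parabola} in each bucket. The negative entries of a kernel vector cannot meet any bucket exactly once. With high probability, $S$ has no nonempty subset of this kind, as in the analysis of invertible Bloom lookup tables \cite{iblt}. Lemma~\ref{lem:ks} converts the measurements into tests. See Appendix~\ref{app:warm}.
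\end{proof}

\subsection{Extension to Arbitrary Defective Sets}

An adversary can crowd the defectives into a few buckets, so zero error needs a different idea. We construct a linear transform under which \emph{every} vector with at most $d$ negative entries becomes nearly sparse, however many positive entries it has. We then compress the transform.

For now, we use only polynomially many items. Let $d$ be sufficiently large, and let $D=2^t$ be the least power of two with $D\ge3\log d$, so that $t=O(\log\log d)$. For $\ell\in\cL:=\{1,2,4,\ldots,D\}$, define
\begin{gather}
X_\ell:=\{0,1\}^\ell,\qquad \eps_\ell:=2^{-\ell}/D,\\
s(k):=3+30t(k-1),\qquad r:=s(D+1)\le D^2.
\end{gather}
The items are the strings in $X_D$. We recursively split strings into halves, as in van Emde Boas trees \cite{veb}. For $v\in\R^{X_{2\ell}}$, $S\subseteq X_{2\ell}$ and $a\in X_\ell$, let
\begin{align}
v_a(a')&:=v(aa'), & \bar v(a)&:=\textstyle\sum_{a'}v(aa'),\\
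S_a&:=\{a':aa'\in S\}, & \bar S&:=\{a:S_a\ne\varnothing\}.
\end{align}
If $v\in\cC(S)$, then $\bar v\in\cC(\bar S)$ and $v_a\in\cC(S_a)$. Since $v_a\ge0$ for $a\notin\bar S$, we also have
\begin{equation}\label{eq:clean}
\sum_{a\notin\bar S}\|v_a\|\le\|\bar v\|.
\end{equation}
The following identity will keep the cost of the recursion small:
\begin{equation}\label{eq:excess}
(|\bar S|-1)+\sum_{a\in\bar S}(|S_a|-1)=|S|-1.
\end{equation}

We first treat at most $D$ negative entries. The transform then concentrates on an initial segment of its coordinates, whose length depends on the number of negative entries but not on their positions.

\begin{lemma}[Few negative entries]\label{lem:few}
For each $\ell\in\cL$, there are a contraction $\Phi_\ell:\R^{X_\ell}\to\R^r$ and $\gamma_\ell\in(0,1]$, with $\log(1/\gamma_\ell)=O(t^3\ell)$, such that whenever $1\le|S|=k\le D$ and $v\in\cC(S)$,
\begin{align}
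\|(\Phi_\ell v)_{\le s(k)}\|&\ge\gamma_\ell\|v\|,\label{eq:head}\\
\|(\Phi_\ell v)_{>s(k)}\|&\le\eps_\ell^{10}\|(\Phi_\ell v)_{\le s(k)}\|.\label{eq:tail}
\end{align}
\end{lemma}

\begin{proof}[Proof sketch]
Apply $\Phi_\ell$ to $\bar v$ and, with a much smaller weight, to each $v_a$. By \eqref{eq:clean}, the parts with $a\notin\bar S$ are negligible. A Gaussian matrix with decaying row weights moves the remaining mass to an initial segment. By \eqref{eq:excess}, each doubling of $\ell$ lengthens this segment by only $O(k)$. See Appendix~\ref{app:few}.
\end{proof}

For up to $d$ negative entries, we use one transform per scale $m\in\cL$. Two quantities are matched at each scale: the number of possible sets of dominant coordinates, and the margin by which they dominate.

\begin{lemma}[Many negative entries]\label{lem:many}
For each $m\in\cL$, there is a contraction $Z_m:\R^{X_D}\to\R^{I_m}$, with $|I_m|\le2^{2D}$ and at most $D^3$ nonzero entries per column, and there are sets $U_m(S)\subseteq I_m$ for $1\le|S|\le d$, with the following properties.

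\noindent\textup{(i)} We have $|U_m(S)|\le36td$, and $U_m(S)$ takes at most $\eps_m^{-3d}$ values as $S$ varies.

\noindent\textup{(ii)} For $v\in\cC(S)$, writing $U_m=U_m(S)$,
\begin{multline}\label{eq:many}
\sum_{m\in\cL}\Big(\|(Z_mv)_{U_m}\|-\eps_m^{-6}\|(Z_mv)_{U_m^c}\|\Big)\\
\ge2^{-O(t^4D)}\|v\|.
\end{multline}
\end{lemma}

\begin{proof}[Proof sketch]
We keep splitting until a subproblem has at most $D$ possibly negative entries, and then apply Lemma~\ref{lem:few}. At each scale, at most $d/D$ subproblems are split, so their positions take only $d$ bits to describe. Each resulting subproblem of length $m$ takes $O(m+t)$ further bits. See Appendix~\ref{app:many}.
\end{proof}

The last ingredient compresses vectors whose supports come from a restricted family, in the spirit of model-based compressed sensing \cite{model}. Its columns must be sparse so that Lemma~\ref{lem:ks} applies.

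\begin{lemma}[Sparse compression]\label{lem:mix}
Let $m\in\cL$ and $u=36td$. Let $\mathcal U$ be a family of at most $\eps_m^{-u}$ subsets of $I_m$, each of size at most $u$. There is a contraction $G_m$, with $O(u)$ rows and at most $2D^3$ nonzero entries per column, such that $\|G_my\|\ge\eps_m^6\|y\|$ for every $y$ supported on a member of $\mathcal U$.
\end{lemma}

\begin{proof}[Proof sketch]
We separate concentrated vectors from spread ones, following \cite{rv}. An expander handles the former, and a sparse random matrix handles the latter by a net argument. See Appendix~\ref{app:mix}.
\end{proof}

\subsection{Main Bound}

\begin{theorem}\label{thm:main}
There are absolute constants $C$ and $d_0$ such that, for all $N\ge d\ge d_0$, there is a $d$-neighborly matrix $A\in\{0,1\}^{T\times N}$ with
\begin{equation}
T\le C\,\frac{d\log N}{\log d}\,(\log\log d)^6.
\end{equation}
On this matrix, the LP decoder recovers every nonnegative vector with at most $d$ nonzero entries.
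\end{theorem}

\begin{proof}[Proof sketch]
Stacking the matrices $G_mZ_m$ gives a $d$-neighborly real matrix with $2^D\ge d^3$ sparse columns and $O(t^2d)$ rows. By \eqref{eq:many}, it remains neighborly after rounding to $O(t^4\log d)$ bits. Lemma~\ref{lem:ks} converts it into $O(t^6d)$ tests. Concatenation with an outer code of length $O(\log N/\log d)$ then handles $N$ items. See Appendix~\ref{app:main}.
\end{proof}

\begin{corollary}\label{cor:poly}
Let $V(T,d)$ be the largest number of vertices of a $d$-neighborly polytope with vertices in $\{0,1\}^T$. For $d\ge d_0$ and $T\ge Cd(\log\log d)^6$,
\begin{equation}
\frac{T\log d}{2Cd(\log\log d)^6}\le\log V(T,d)\le\frac{2T\log(d+1)}{d}.
\end{equation}
\end{corollary}

\begin{proof}
For the lower bound, apply Theorem~\ref{thm:main} with the largest $N$ that it permits, and pad with zero rows. For the upper bound, distinct $d$-sets of vertices have distinct sums, so $(V/d)^d\le(d+1)^T$. Since $T\ge d$, the claim follows.
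\end{proof}

\textbf{Comparison with existing works.} For $N\ge d^{1+\delta}$ with $\delta>0$ fixed, Theorem~\ref{thm:main} improves Theorem~\ref{thm:known}(i) by a factor $(\log d)^{1-o(1)}$, and by \eqref{eq:count} no decoder can gain more than $O(\log d)$. In geometric terms, random $0/1$ polytopes in dimension $T$ with $T^K$ vertices, for fixed $K>1$, are known to be neighborly of order $T/\log T$ \cite{mpt}. Ours are neighborly of order $T/(\log\log T)^6$, and order $T$ is the most possible.

The result also separates nonnegative from signed weights on binary matrices. If $\ell_1$ minimization recovers every signed $2d$-sparse vector, then $T\ge d\ln(N/4d)/\ln9$ \cite[Lemma~2.4]{fpru}. Theorem~\ref{thm:main} shows that this bound has no nonnegative analogue, even with entries in $\{0,1\}$.

Theorem~\ref{thm:main} does not determine the exact order, and its matrix is not explicit. The constants are very large, so the improvement is an asymptotic one.

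\subsection{Infeasibility of Well-Conditioned Designs}

Our transforms use weights of very different magnitudes. The volumetric argument of \cite{ln,fpru} shows that some ill-conditioning is unavoidable.

\begin{lemma}\label{lem:volume}
Let $N>4d$, and let $B\in\R^{R\times N}$ be a contraction with $\|Bv\|\ge\gamma\|v\|$ for every $v$ with at most $d$ negative entries. Then
\begin{equation}
R\ge\frac{d\log(N/4d)}{2\log(1+2/\gamma)}.
\end{equation}
\end{lemma}

\begin{proof}
There are at least $(N/4d)^{d/2}$ sets of size $d$ whose pairwise intersections have size less than $d/2$ \cite[Lemma~2.3]{fpru}. The corresponding points $B\mathbf 1_S/d$ lie in the unit ball of $\R^R$ and are $\gamma$-separated. Comparing volumes, there are at most $(1+2/\gamma)^R$ of them.
\end{proof}

Thus, $R=o(d\log(N/d))$ forces $\gamma\to0$. In particular, Theorem~\ref{thm:main} cannot be obtained from an inequality of this form with constant $\gamma$.

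\section{Conclusion}

We have shown that, on a suitably structured design, the plain LP decoder comes within a power of $\log\log d$ of the counting bound for quantitative group testing, with zero error. Three questions remain open:
\begin{itemize}
\item Are there $d$-neighborly binary matrices with $O(d\log N/\log d)$ rows?
\item Can the design in Theorem~\ref{thm:main} be made explicit?
\item How much noise in the outcomes can LP decoding tolerate with $o(d\log(N/d))$ tests?
\end{itemize}

\appendices

\section*{Table of Notation}

\noindent
\begin{tabularx}{\columnwidth}{p{0.24\columnwidth}X}
\toprule
Notation & Meaning\\
\midrule
$N,\ d,\ T$ & Numbers of items, defectives and tests\\
$\|\cdot\|$ & The $\ell_1$ norm\\
$\cC(S)$ & Vectors that are nonnegative outside $S$\\
$D=2^t$ & Least power of two that is at least $3\log d$\\
$\cL$ & The scales $\{1,2,4,\ldots,D\}$\\
$X_\ell,\ \eps_\ell$ & $\{0,1\}^\ell$ and $2^{-\ell}/D$\\
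$s(k),\ r$ & $3+30t(k-1)$ and $s(D+1)$\\
$\bar v,\ \bar S$ & Projections onto the first half of a string\\
$v_a,\ S_a$ & Restrictions to strings with first half $a$\\
$\Phi_\ell,\ Z_m,\ G_m$ & The maps of Lemmas~\ref{lem:few}, \ref{lem:many} and \ref{lem:mix}\\
\bottomrule
\end{tabularx}

\section{Proof of Lemma~\ref{lem:ks} (Transposed KS Construction)}\label{app:ks}

First suppose that $W$ is nonnegative, with column sums at most $R^{1/9}$. Let $q$ be a power of two with $R^{1/3}\le q<2R^{1/3}$, and label the rows of $W$ by distinct polynomials of degree at most two over $\mathbb F_q$.

Fix a column $i$. We choose distinct points of $\mathbb F_q^2$, each with an \emph{owner}, such that:
\begin{itemize}
\item each row $f$ owns exactly $W_{fi}$ points, all on its graph;
\item each graph contains at most three chosen points that it does not own.
\end{itemize}
We add the points one at a time. Suppose that $j$ points have been chosen and that $f$ needs another. We exclude the points already chosen, and all points on any graph $g\ne f$ that contains three chosen points. Three points determine $g$, and $g$ meets $f$ at most twice. Hence, the number of excluded points on $f$ is at most
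\begin{equation}
j+2\binom j3<(j+1)^3\le R^{1/3}\le q.
\end{equation}
So a point is available, and adding it preserves the second condition.

The binary matrix has one row for each point of $\mathbb F_q^2$, and three correction rows for each row $f$ of $W$. Column $i$ has ones at its chosen points. Among the correction rows of $f$, it has as many ones as there are chosen points on $f$ not owned by $f$. The sum of the point rows along $f$, minus the correction rows of $f$, is then exactly row $f$ of $W$. This uses $q^2+3R\le7R$ rows.

For general $W$, expand its positive and negative parts in base $\lfloor R^{1/18}\rfloor+1$. This expresses $W$ as a linear combination of at most $2(1+18\log L/\log R)$ nonnegative integer matrices, each with column sums at most $R^{1/9}$. Stack the corresponding binary matrices to obtain $A$. Its row space contains that of $W$, so $\ker A\subseteq\ker W$.

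Finally, suppose that a column of a digit matrix has a single nonzero entry $w$, in row $f$. We may then take the first $w$ points of $f$ in lexicographic order, since any other graph contains at most two of them. An entry in a point row is found by evaluating $f$. An entry in a correction row of $g\ne f$ is found by solving $f(a)=g(a)$, which is a linear system over $\mathbb F_2$ because $q$ is a power of two. Both tasks take time ${\rm poly}(\log q)$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:warm} (Random Defective Sets)}\label{app:warm}

Number the items $0,\ldots,N-1$, and let $b=8d$. For each of the three lowest base-$b$ digits, partition the items into $b$ \emph{buckets} according to that digit. In each bucket, measure $\sum_iv_i$, $\sum_iiv_i$ and $\sum_ii^2v_i$. These measurements form nine matrices, each with $b$ rows, at most one nonzero entry per column, and entries at most $N^2$. Applying Lemma~\ref{lem:ks} to each gives a strongly explicit binary matrix $A$ with $O(d\log N/\log d)$ rows.

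Call a nonempty set of items a \emph{stopping set} if it meets no bucket exactly once. Suppose that the decoder fails on a vector supported on $S$, so that some nonzero $v\in\cC(S)$ lies in $\ker A$. By Lemma~\ref{lem:parabola}, $v$ vanishes on every bucket in which it has at most one negative entry. Its negative entries therefore form a stopping set contained in $S$.

A stopping set of size $m$ has $m\ge2$, and each of the three digits takes at most $m/2$ values on it. For $m\le d$, the number of digit sequences of length $m$ with at most $m/2$ distinct values is at most
\begin{equation}
\binom{b}{\lfloor m/2\rfloor}\Big(\frac m2\Big)^m\le\Big(\frac{ebm}{2}\Big)^{m/2}.
\end{equation}
Since $N\ge b^3$, each triple of digits belongs to at most $2N/b^3$ items. A fixed $m$-set lies in $S$ with probability at most $(d/N)^m$. Using $m!\ge(m/e)^m$, the expected number of stopping sets of size $m$ in $S$ is thus at most
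\begin{equation}
\frac1{m!}\Big(\frac{2d}{b^3}\Big)^m\Big(\frac{ebm}2\Big)^{3m/2}
\le\Big(0.4\sqrt{\frac md}\,\Big)^m,
\end{equation}
as $2e(e/16)^{3/2}<0.4$. The sum over $2\le m\le d$ is at most $\frac1d\sum_{m\ge2}m(0.4)^m<\frac1d$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:few} (Few Negative Entries)}\label{app:few}

Define $c_1=0$ and $c_{2\ell}=(1+1/t)(c_\ell+11)$. There are $t$ doublings, so $c_\ell\le11et\le30t$ for all $\ell\in\cL$. We prove \eqref{eq:head} and \eqref{eq:tail} by induction, with $s(k)$ replaced by
\begin{equation}
s_\ell(k):=3+c_\ell(k-1)\le s(k).
\end{equation}
This suffices, since lengthening the initial segment preserves both inequalities. For $\ell=1$, let $\Phi_1$ be the identity padded with zero rows, and let $\gamma_1=1$.

Now suppose that $\Phi=\Phi_\ell$ and $\gamma=\gamma_\ell$ are given, with $\ell<D$. Put
\begin{equation}
\delta=\eps_\ell^{10},\quad\delta'=\eps_{2\ell}^{10},\quad\sigma=\eps_\ell^9,\quad\omega=\gamma\delta.
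\end{equation}

\emph{Step 1: A nearly sparse transform.} For $v\in\R^{X_{2\ell}}$, let
\begin{equation}
z=z(v):=\tfrac12\big(\Phi\bar v,\ (\omega\Phi v_a)_{a\in X_\ell}\big).
\end{equation}
This map is a contraction, with at most $2^{\ell+1}r$ coordinates. For $S\subseteq X_{2\ell}$ with $2\le|S|=k\le D$, define a set $U=U(S)$ of coordinates as follows. It consists of the indices at most $s_\ell(|\bar S|)$ in the first block, and those at most $s_\ell(|S_a|)$ in block $a$, for each $a\in\bar S$. By \eqref{eq:excess}, $|U|\le c_\ell(k-1)+3k+3$. Since $4k+3\le11(k-1)$, we get
\begin{equation}\label{eq:nk}
|U|+k\le n_k:=(c_\ell+11)(k-1)\le r-3.
\end{equation}

Let $v\in\cC(S)$ and $H=\|z_U\|$. The induction hypothesis and \eqref{eq:clean} give
\begin{align}
H&\ge\frac\gamma2\Big(\|\bar v\|+\omega\sum_{a\in\bar S}\|v_a\|\Big)\ge\frac{\gamma\omega}2\|v\|,\label{eq:H}\\
\|z_{U^c}\|&\le\delta H+\frac\omega2\|\bar v\|\le2\delta H.\label{eq:Hc}
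\end{align}

\emph{Step 2: Mixing the coordinates.} We claim that there is a contraction $G$ with $r-3$ rows such that, for every $S$ as above and every $y$ supported on $U(S)$,
\begin{equation}\label{eq:gauss}
\|(Gy)_{\le n_k}\|\ge\sigma\|y\|.
\end{equation}
Start with a matrix $G'$ of independent standard Gaussians, and let $\eta=1/(4r2^{2\ell})$. Fix $S$ and $i\in U(S)$, and keep only the rows with index at most $n_k$. By \eqref{eq:nk}, the other columns in $U(S)$ span a subspace of codimension at least $k$. Hence, column $i$ is within Euclidean distance $\eta$ of this subspace with probability at most $\eta^k$. The probability that this happens for some pair $(S,i)$ is at most
\begin{equation}
\sum_{k\ge2}2^{2\ell k}\,r\,\eta^k=\sum_{k\ge2}r(4r)^{-k}<\frac13.
\end{equation}
By Markov's inequality, the absolute values of the entries of $G'$ sum to at most $2^{\ell+2}r^2$ with probability at least $1/2$. Fix $G'$ satisfying this bound and having no such pair $(S,i)$.

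Considering the largest entry of $y$ gives $\|(G'y)_{\le n_k}\|\ge\eta\|y\|/r$. So $G=G'/(2^{\ell+2}r^2)$ is a contraction that satisfies \eqref{eq:gauss} with constant $1/(16\cdot2^{3\ell}r^4)$. This is at least $\sigma$, because $r\le D^2$ and $D\ge16$.

Since $4\delta\le\sigma$, it follows from \eqref{eq:Hc} and \eqref{eq:gauss} that
\begin{equation}\label{eq:Gz}
\|(Gz)_{\le n_k}\|\ge\frac{\sigma H}2,\qquad\|Gz\|\le2H.
\end{equation}

\emph{Step 3: Weighting the rows.} Identify $X_{2\ell}$ with $\{0,\ldots,2^{2\ell}-1\}$, and let $P$ be as in Lemma~\ref{lem:parabola}. Put $\mu=\delta'\sigma$ and $\alpha=t\log(4/\mu)$, and define the contraction
\begin{equation}
\Phi_{2\ell}v:=\tfrac12\Big(2^{-4\ell}Pv,\ \big(\mu\,i^{-\alpha}(Gz)_i\big)_{i=1}^{r-3}\Big).
\end{equation}
Call the norm of its coordinates up to $s_{2\ell}(k)$ the \emph{head}, and the norm of the others the \emph{tail}.

If $k=1$, then by Lemma~\ref{lem:parabola} the head is at least $\|v\|/(6\cdot2^{8\ell})\ge\sigma\|v\|/2$. The tail is at most $\mu\|v\|/2$, and hence at most $\delta'$ times the head.

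If $2\le k\le D$, then $s_{2\ell}(k)=3+(1+1/t)n_k$. By \eqref{eq:Gz},
\begin{align}
\text{head}&\ge\tfrac14\mu\sigma\,n_k^{-\alpha}H,\\
\text{tail}&\le\mu\,(1+1/t)^{-\alpha}\,n_k^{-\alpha}H.
\end{align}
Since $(1+1/t)^t\ge2$, we have $(1+1/t)^{-\alpha}\le\delta'\sigma/4$. So the tail is again at most $\delta'$ times the head.

This proves \eqref{eq:tail}. By \eqref{eq:H}, inequality \eqref{eq:head} holds in both cases with
\begin{equation}
\gamma_{2\ell}:=\tfrac18\,\mu\sigma r^{-\alpha}\delta\,\gamma_\ell^2.
\end{equation}
Here $\alpha=O(t(\ell+t))$ and $\log r\le2t$, so
\begin{equation}
\frac{\log(1/\gamma_{2\ell})}{2\ell}\le\frac{\log(1/\gamma_\ell)}{\ell}+O\Big(t^2+\frac{t^3}\ell\Big).
\end{equation}
Summing over at most $t$ doublings gives $\log(1/\gamma_\ell)=O(t^3\ell)$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:many} (Many Negative Entries)}\label{app:many}

\subsection{Construction}

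For $m\le\ell$ in $\cL$, let $I_{\ell,m}$ be the set of pairs $(p,i)$ in which $1\le i\le r$ and $p$ is a binary string whose length is a multiple of $m$ and is less than $\ell$. For $m\le\ell<D$, the set $I_{2\ell,m}$ is the disjoint union of $I_{\ell,m}$ and of one copy $\{(ap,i):(p,i)\in I_{\ell,m}\}$ for each $a\in X_\ell$.

With $\gamma_\ell$ as in Lemma~\ref{lem:few}, define $\Gamma_1=1$ and
\begin{equation}\label{eq:weights}
\lambda_\ell=\gamma_{2\ell}\eps_\ell^8,\quad
\kappa_\ell=\Gamma_\ell\eps_\ell^8,\quad
\Gamma_{2\ell}=\lambda_\ell\kappa_\ell\Gamma_\ell.
\end{equation}
Define maps $Z_{\ell,m}:\R^{X_\ell}\to\R^{I_{\ell,m}}$ by $Z_{\ell,\ell}=\Phi_\ell$ and, for $m\le\ell$,
\begin{equation}
Z_{2\ell,m}v:=\lambda_\ell\big(Z_{\ell,m}\bar v,\ (\kappa_\ell Z_{\ell,m}v_a)_{a\in X_\ell}\big).
\end{equation}
By induction, $Z_{\ell,m}$ is a contraction with at most $r\ell/m$ nonzero entries per column.

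Call a nonempty set \emph{light} if it has at most $D$ elements, and \emph{heavy} otherwise. For nonempty $S\subseteq X_\ell$, let $U_{\ell,\ell}(S)$ consist of the coordinates of $\Phi_\ell$ with index at most $s(|S|)$. If $S$ is heavy, these are all $r$ coordinates. For nonempty $S\subseteq X_{2\ell}$ and $m\le\ell$, define $U_{2\ell,m}(S)$ as follows:
\begin{itemize}
\item if $S$ is light, it is empty;
\item if $S$ is heavy, it consists of $U_{\ell,m}(\bar S)$ in the first block and $U_{\ell,m}(S_a)$ in block $a$, for each $a\in\bar S$.
\end{itemize}
We take $I_m=I_{D,m}$, $Z_m=Z_{D,m}$ and $U_m=U_{D,m}$. Then $|I_m|\le2^Dr\le2^{2D}$, and each column has at most $rD\le D^3$ nonzero entries.

\subsection{Proof of Part (i)}

Fix $S\subseteq X_D$ with $1\le|S|\le d$. A \emph{window} of length $m$ is a pair $(m,p)$, with $p$ as in $I_{D,m}$. Its \emph{trace} is
\begin{equation}
S_{m,p}:=\{a\in X_m: pa\text{ is a prefix of a string in }S\}.
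\end{equation}
Call the window of length $D$ \emph{active}. If $(2m,p)$ is active and has a heavy trace, say that it \emph{splits}. Its \emph{children}, namely $(m,p)$ and $(m,pa)$ for $a\in S_{m,p}$, are then also called active. Unfolding the recursion shows that $U_m(S)$ consists of the pairs $(p,i)\in I_m$ with $(m,p)$ active and $i\le s(|S_{m,p}|)$.

Define the \emph{excess} of an active window as the size of its trace minus one. By \eqref{eq:excess}, the excess of a window that splits equals the total excess of its children. Hence, the active windows of any given length have total excess less than $d$.

A window that splits has excess at least $D$, so at most $d/D$ windows of each length split. The number of children of such a window is at most its excess plus two. Thus, there are at most $d+2d/D\le2d$ active windows of each length, and
\begin{equation}
|U_m(S)|\le3\cdot2d+30td\le36td.
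\end{equation}

It remains to count the possible sets $U_m(S)$. For $m=D$, there are at most $D+1$. For $m<D$, first list the windows of length $2m$ that split. There are fewer than $2^D$ strings of length less than $D$. Padding the list with blanks, we see that there are at most $(2^D)^{d/D}=2^d$ lists.

Next, list their children, grouped by parent in the same order. In each group, record the child $(m,p)$ first, using a special symbol, and record each child $(m,pa)$ by the string $a$. With each child, record the size of its trace, truncated at $D+1$. The two lists determine $U_m(S)$. Padding the second list to length $2d$, the number of possibilities is at most
\begin{equation}
2^d\big((2^m+1)(D+1)+1\big)^{2d}\le(32\,\eps_m^{-2})^d\le\eps_m^{-3d}.
\end{equation}

\subsection{Proof of Part (ii)}

For nonempty $S\subseteq X_\ell$ and $v\in\cC(S)$, define
\begin{align}
H_\ell(v,S)&:=\sum_{m\le\ell}\|(Z_{\ell,m}v)_{U_{\ell,m}(S)}\|,\\
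E_\ell(v,S)&:=\sum_{m\le\ell}\eps_m^{-6}\|(Z_{\ell,m}v)_{U_{\ell,m}(S)^c}\|,
\end{align}
where the sums range over $m\in\cL$. We show by induction that
\begin{equation}\label{eq:induct}
H_\ell\ge\Gamma_\ell\|v\|,\qquad E_\ell\le\frac{2+\log\ell}{D}\,H_\ell.
\end{equation}
This holds for $\ell=1$, where $H_1=\|v\|$ and $E_1=0$. We will use the fact that, for any $w\in\R^{X_\ell}$,
\begin{equation}\label{eq:crude}
\sum_{m\le\ell}\eps_m^{-6}\|Z_{\ell,m}w\|\le(t+1)\eps_\ell^{-6}\|w\|\le\eps_\ell^{-7}\|w\|.
\end{equation}
Let $S\subseteq X_{2\ell}$ be nonempty, let $v\in\cC(S)$, and write $H=H_{2\ell}(v,S)$ and $E=E_{2\ell}(v,S)$.

\emph{Case 1: $S$ is light.} By \eqref{eq:head}, $H\ge\gamma_{2\ell}\|v\|\ge\Gamma_{2\ell}\|v\|$. By \eqref{eq:tail}, the scale $m=2\ell$ contributes at most $\eps_{2\ell}^4H\le H/D$ to $E$. By \eqref{eq:crude}, the other scales contribute at most
\begin{equation}
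2\lambda_\ell\eps_\ell^{-7}\|v\|=2\eps_\ell\gamma_{2\ell}\|v\|\le H/D.
\end{equation}
Hence $E\le2H/D$.

\emph{Case 2: $S$ is heavy.} Discarding the scale $m=2\ell$ gives
\begin{equation}\label{eq:heavy}
H\ge\lambda_\ell\Big(H_\ell(\bar v,\bar S)+\kappa_\ell\sum_{a\in\bar S}H_\ell(v_a,S_a)\Big).
\end{equation}
By the induction hypothesis and \eqref{eq:clean}, this is at least $\lambda_\ell\kappa_\ell\Gamma_\ell\|v\|=\Gamma_{2\ell}\|v\|$.

The scale $m=2\ell$ contributes nothing to $E$, because $U_{2\ell,2\ell}(S)$ contains all of its coordinates. At the other scales, the first block and the blocks $a\in\bar S$ contribute at most $\frac{2+\log\ell}DH$, by the induction hypothesis and \eqref{eq:heavy}. By \eqref{eq:crude} and \eqref{eq:clean}, the blocks $a\notin\bar S$ contribute at most
\begin{equation}
\lambda_\ell\kappa_\ell\eps_\ell^{-7}\|\bar v\|
=\eps_\ell\lambda_\ell\Gamma_\ell\|\bar v\|\le\eps_\ell H\le H/D.
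\end{equation}
This completes the proof of \eqref{eq:induct}.

For $\ell=D$, we have $(2+t)/D\le1/2$. The left-hand side of \eqref{eq:many} is therefore $H_D-E_D\ge\Gamma_D\|v\|/2$. Finally, \eqref{eq:weights} and Lemma~\ref{lem:few} give
\begin{equation}
\frac{\log(1/\Gamma_{2\ell})}{2\ell}\le\frac{\log(1/\Gamma_\ell)}{\ell}+O(t^3),
\end{equation}
so $\log(1/\Gamma_D)=O(t^4D)$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:mix} (Sparse Compression)}\label{app:mix}

By adding unused coordinates, we may assume that $|I_m|=2^{2D}$. Write $\eps=\eps_m$, so that $2^{-2D}\le\eps\le1/D$, and let $h=\lfloor u/D\rfloor$. It suffices to consider vectors $y$ with $\|y\|=1$ that are supported on a member of $\mathcal U$. Call such a vector \emph{concentrated} if its $h$ largest entries in magnitude have norm at least $3/4$, and \emph{spread} otherwise.

\emph{Concentrated vectors.} We use the following result on normalized adjacency matrices of expanders \cite{bgiks}. For $h\le n/2$, there is a contraction $M$ with $n$ columns, $O(h\log n)$ rows and $O(\log n)$ nonzero entries per column, such that $\|Mw\|\ge\|w\|/2$ whenever $w$ has at most $h$ nonzero entries.

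With $n=2^{2D}$, this matrix has $O(u)$ rows and $O(D)$ nonzero entries per column. For concentrated $y$, it gives
\begin{equation}
\|My\|\ge\tfrac38-\tfrac14=\tfrac18.
\end{equation}

\emph{Spread vectors.} Let $F$ be a random matrix with $8u$ rows and independent entries. Each entry is nonzero with probability $\pi=D^3/(16u)$, and in that case it is uniform on $[-1,1]$. Note that $\pi\le1$ for large $d$. The number of nonzero entries in a column has mean $D^3/2$. By the Chernoff bound, every column has at most $D^3$ of them, except with probability $2^{2D}e^{-D^3/6}=o(1)$.

Fix a spread $y$, and put $\rho=\eps^2$. Since $y$ has at most $u$ nonzero entries, at least $h$ of them have magnitude at least $1/(4u)$. A given row of $F$ vanishes on all of these with probability at most
\begin{equation}
e^{-\pi h}\le e^{-D^2/32}\le\rho.
\end{equation}
Otherwise, select one of these positions at which the row is nonzero, and condition on all other entries. The inner product of the row with $y$ then has magnitude at most $\rho/(4u)$ with probability at most $\rho$. So each coordinate of $Fy$ is this small with probability at most $2\rho$, independently of the others. If $\|Fy\|<\rho$, then at least $4u$ coordinates are this small, and hence
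\begin{equation}
\Pr(\|Fy\|<\rho)\le2^{8u}(2\rho)^{4u}=(8\rho)^{4u}.
\end{equation}

For each member of $\mathcal U$, take a maximal $\rho/(2D^3)$-separated set of spread vectors supported on it. By comparing volumes, this net has at most $(6D^3/\rho)^u$ elements. The probability that $\|Fy\|<\rho$ for some element of some net is at most
\begin{equation}
\eps^{-u}\Big(\frac{6D^3}\rho\Big)^u(8\rho)^{4u}=\big(6\cdot8^4D^3\eps^5\big)^u=o(1).
\end{equation}
Fix $F$ for which neither failure occurs. Then $F/D^3$ is a contraction, so approximation by the nets gives $\|Fy\|\ge\rho/2$ for every spread $y$.

Let $G_m$ be obtained by stacking $M/2$ and $F/(2D^3)$. It is a contraction with $O(u)$ rows and at most $2D^3$ nonzero entries per column, and
\begin{equation}
\|G_my\|\ge\min\Big\{\frac1{16},\frac{\eps^2}{4D^3}\Big\}\ge\eps^6.
\end{equation}
This proves the lemma. \hfill$\square$

\section{Proof of Theorem~\ref{thm:main} (Main Result)}\label{app:main}

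\emph{Step 1: A real matrix.} For each $m\in\cL$, apply Lemma~\ref{lem:mix} to the family of all sets $U_m(S)$, as permitted by Lemma~\ref{lem:many}(i). Let $B$ be obtained by stacking the $t+1$ contractions $G_mZ_m$. It has $R$ rows, with $d\le R=O(t^2d)$. Its entries lie in $[-1,1]$, and each column has at most $2(t+1)D^6\le D^7$ nonzero entries.

Let $v\in\R^{X_D}$ have at most $d$ negative entries. Then $v\in\cC(S)$ for some $S$ with $1\le|S|\le d$. For each $m$, Lemma~\ref{lem:mix} and the triangle inequality give
\begin{equation}
\eps_m^{-6}\|G_mZ_mv\|\ge\|(Z_mv)_{U_m}\|-\eps_m^{-6}\|(Z_mv)_{U_m^c}\|.
\end{equation}
Summing over $m$, and using \eqref{eq:many} and $\eps_m^{-6}\le2^{12D}$, we obtain
\begin{equation}
\|Bv\|\ge\gamma\|v\|,\qquad\gamma=2^{-O(t^4D)}.
\end{equation}

\emph{Step 2: A binary matrix.} Let $L=\lceil2D^7/\gamma\rceil$, and obtain $W$ from $LB$ by rounding each entry towards zero. Rounding creates no new nonzero entries, and changes each column by at most $D^7$ in norm. For $v$ as above,
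\begin{equation}
\|Wv\|\ge(L\gamma-D^7)\|v\|\ge\|v\|,
\end{equation}
so $W$ is $d$-neighborly. Since $D\le6\log d$ and $d$ is large, we have $D^7\le R^{1/18}$ and $\log L=O(t^4\log R)$. Lemma~\ref{lem:ks} now gives a $d$-neighborly binary matrix $A_0$ with $O(t^6d)$ rows and columns indexed by $X_D$.

\emph{Step 3: An outer code.} Let $n=\lceil4\log N/\log d\rceil$. We claim that there are maps $f_1,\ldots,f_n$ from the $N$ items to $X_D$ such that
\begin{equation}\label{eq:expand}
\sum_{j=1}^n|f_j(J)|>\frac{n|J|}2\quad\text{whenever }1\le|J|\le2d.
\end{equation}
Choose all of their values independently and uniformly. Fix $J$ with $|J|=w$, and expose its $nw$ values one at a time. Each repeats an earlier value of the same map with conditional probability at most $2d/2^D\le2/d^2$. If \eqref{eq:expand} fails for $J$, there are at least $nw/2$ repeats. For $d\ge8$, this has probability at most
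\begin{equation}
2^{nw}(2/d^2)^{nw/2}\le d^{-nw/2}\le N^{-2w}.
\end{equation}
There are at most $N^w$ sets of size $w$, and $\sum_{w\ge1}N^{-w}<1$, so the claim follows.

Let column $i$ of $A$ be the concatenation of the columns $f_1(i),\ldots,f_n(i)$ of $A_0$. Then
\begin{equation}
T=O(nt^6d)=O\Big(\frac{d\log N}{\log d}(\log\log d)^6\Big).
\end{equation}

Suppose that a nonzero $v\in\ker A$ has at most $d$ negative entries. For each $j$, the vector of sums of $v$ over the fibers of $f_j$ lies in $\ker A_0$ and has at most $d$ negative entries, so it is zero. Hence, every fiber that meets the support of $v$ contains both a positive and a negative entry. If $V^+$ and $V^-$ are the sets of positive and negative entries, then both are nonempty, and $f_j(V^+)=f_j(V^-)$ for all $j$.

Let $w\le d$ be the size of the smaller of $V^+$ and $V^-$. Let $J$ consist of that set together with $w$ elements of the other. Then $|J|=2w$ and $|f_j(J)|\le w$ for all $j$, contradicting \eqref{eq:expand}. Therefore, $A$ is $d$-neighborly. \hfill$\square$

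\end{document}
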